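# A Dimension-Free Error Formula for Linear Regression with Bounded Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear regression with bounded noise arises in dithered quantization and system identification. Its Fisher information is often infinite, and the known substitutes for the Cramér–Rao bound are asymptotic, tied to particular designs, or loose in high dimensions. We show that one explicit matrix determines the minimax error covariance up to a constant factor. This matrix is the average error covariance of the best linear estimator in an auxiliary model with random, known noise levels. It is a lower bound for every design and every log-concave noise. It is also an upper bound, with no loss depending on the dimension or sample size, when the noise is symmetric and bounded and the leverages are below a universal constant. The analysis shows that, besides single observations, pairs of nearly parallel observations contribute to the order of the error, and that no further term is needed.

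## 1. Introduction

We study the smallest error with which $x\in\mathbb R^d$ can be estimated from
$$y_i=a_i^Tx+\xi_i,\qquad i=1,\dots,n. \tag{1}$$
The nonzero vectors $a_i^T$ are the rows of a known design matrix $A$ of rank $d$. The noise variables are i.i.d. with a known log-concave density $f$ and distribution function $F$. The *leverage* of row $i$ is $a_i^T(A^TA)^{-1}a_i$. The leading example is uniform noise, which describes subtractively dithered quantization exactly.

For Gaussian or logistic noise, the Cramér–Rao bound and least squares agree up to a constant on every design. For uniform noise, the Cramér–Rao bound is vacuous and least squares has the wrong rate: in fixed dimension, the optimal error decays as $1/n$ (Ibragimov & Has'minskii, 1981; Rangan & Goyal, 2001; Knight, 2020).

These limits do not say how the error depends on the design when $d$ is large. Yi & Neykov (2024) studied this question for uniform noise and left open the performance of the best equivariant estimator. Lin, Martin & Yang (2019) sought a replacement for the Fisher information matrix in experimental design, and obtained a criterion that bounds the error from below.

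### 1.1 Contributions

We give a nonasymptotic replacement for the inverse Fisher information matrix. It is accurate up to constants in the positive semidefinite order, and hence for all quadratic losses at once. We then split it into a term for single observations and a term for pairs. As applications, we find the optimal error for unit-norm tight frames and for two-way layouts. In the latter, the pair term changes the rate by an unbounded factor.

## 2. Equivariant Estimation under Bounded Noise

### 2.1 Estimators

An estimator is *equivariant* if $\hat x(y+Az)=\hat x(y)+z$. The Pitman (1939) estimator is the posterior mean under the flat prior. With $A^+=(A^TA)^{-1}A^T$, its error and error covariance are
$$e=A^+\xi-\mathbb E[A^+\xi\mid (I-AA^+)\xi],\qquad V=\mathbb E[ee^T].$$
We use three classical facts, valid for any noise density on $\mathbb R^n$ with finite second moments.

- Every equivariant estimator, randomized or not, has error second-moment matrix at least $V$.
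- For $W\succeq0$, the minimax risk under the loss $(\hat x-x)^TW(\hat x-x)$ is $\operatorname{tr}(WV)$ (Kiefer, 1957).
- $V$ is the expected posterior covariance. If $x'$ is a posterior sample, then $y-Ax'$ is distributed as $\xi$.

We also use the linear minimum mean-squared error (L-MMSE) bound. For a centered variable $Z$ and any statistic $T$ of the data,
$$\operatorname{Var}\mathbb E[Z\mid\text{data}]\ge(\mathbb E[ZT])^2/\mathbb E[T^2]. \tag{2}$$
Lan, Chiang & Studer (2018) used this comparison to bound the posterior-mean error on fixed probit designs.

### 2.2 Existing Guarantees

For $d=1$, Gupta et al. (2022) give finite-sample bounds through Gaussian smoothing, and Compton & Valiant (2025) through two-point testing rates. For uniform noise in higher dimensions, Powell & Whitehouse (2016) and Yi & Neykov (2024) bound the error of estimates consistent with the data on random designs. For Gaussian designs, Compton & Schramm (2026) prove lower bounds, including $\Omega(d/n)$ for uniform noise, and construct nearly optimal adaptive estimators. We are not aware of a published characterization of $V$ up to dimension-free constants for general fixed designs, even with uniform noise.

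## 3. Main Results

The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to universal constants unless a subscript says otherwise. Define
$$s(t)=\frac{F(t)(1-F(t))}{f(t)},\qquad G=\mathbb E\Big[\Big(\sum_{i=1}^n\frac{a_ia_i^T}{s(\xi_i)^2}\Big)^{-1}\Big].$$
Thus $G$ is the average error covariance of weighted least squares when observation $i$ has known standard deviation $s(\xi_i)$. For uniform noise on $[0,1]$, $s(t)=t(1-t)$. The two parts of the following theorem are proved in Appendices A and C.

**Theorem 1.** *There is a universal constant $\varepsilon_0>0$ such that the following holds.*

*(a) For every design and every log-concave $f$, we have $V\succeq G$.*

*(b) Suppose also that $f$ is symmetric about zero with bounded support, and that all leverages are at most $\varepsilon_0$. Let $D$ be $2f(0)$ times the length of the support. Then*
$$G\preceq V\preceq C_D\,G,$$
*where $C_D$ depends only on $D$. For uniform noise, $D=2$ and the constant is universal.*

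**Remark 1.** If $\mathbb E[s(\xi)^{-2}]<\infty$, as for Gaussian, Laplace and logistic noise, then least squares and Jensen's inequality already give $V\preceq C_fG$. Part (b) covers nonregular noise, with no assumption on how $f$ behaves at the ends of its support.

Repeating every row $k$ times divides the leverages by $k$ and does not increase $G$. This gives a statement for all designs.

**Corollary 2.** *Let $f$ be as in Theorem 1(b), let $A$ be arbitrary, and let $A'$ repeat each row of $A$ exactly $\lceil1/\varepsilon_0\rceil$ times. Then $V(A')\preceq C_DG(A)\preceq C_DV(A)$.*

We next describe which features of the design determine $G$. From here on, except in Appendix A, $f$ is symmetric with bounded support and is scaled so that $f(0)=1/2$.

The ratio $\bar s(t)=(1-F(t))/f(t)$ decreases continuously and strictly from $1$ to $0$ on the positive half of the support. Let $b(\rho)$ be its inverse, with $b(\rho)=0$ for $\rho\ge1$. Set
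$$\varphi(\rho)=f(b(\rho)),\qquad N(\rho)=2\rho\,\varphi(\rho).$$
Then $N(\rho)=\mathbb P(\bar s(|\xi|)\le\rho)$ for $\rho\le1$, and $N(\rho)=\rho$ for $\rho\ge1$. Since $\varphi$ is nondecreasing,
$$N(\rho)\le\rho,\qquad KN(\rho)\le N(K\rho)\quad(K\ge1). \tag{3}$$

Attach to each row an independent Poisson process $\mathcal P_i$ on $(0,\infty)$ with mean measure $dN$, and put
$$H=\sum_i\sum_{\rho\in\mathcal P_i}\rho^{-2}a_ia_i^T,\qquad \bar G=\mathbb E[H^{-1}].$$
Choose coordinates in which $\bar G=I$, and write
$$r_i=\|a_i\|,\quad u_i=a_i/r_i,\quad N_i(t)=N(r_it),\quad \ell_i=\int\min(1,t^{-2})\,dN_i(t).$$

For unit vectors, let $\theta(u,v)=\min_\pm\|u\pm v\|$. Let $\delta_{ij}$ be the shorter of $u_i\pm u_j$, and let $\theta_{ij}=\|\delta_{ij}\|$. With *dyadic* meaning an integer power of two, define
$$\pi_{ij}=\sum_{\substack{\rho\text{ dyadic}\\ \theta_{ij}\le\rho\le1}}\frac{N_i(\rho)N_j(\rho)}{\rho^2},\qquad \Gamma=\sum_i\ell_iu_iu_i^T,\qquad \Pi=\sum_{i<j}\pi_{ij}\delta_{ij}\delta_{ij}^T,$$
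where $\pi_{ij}=0$ if $\theta_{ij}=0$. Appendix B proves that these two terms suffice.

**Theorem 3.** *We have $\bar G\preceq144\,G$. If all leverages are at most $1/144$, then, in the coordinates above,*
$$cI\preceq\Gamma+\Pi\preceq CI.$$

Appendix C shows that $V\preceq C_D\bar G$. Hence $V$, $G$ and $\bar G$ are all comparable under the assumptions of Theorem 1(b). We evaluate them in two cases, with proofs in Appendix D.

### 3.1 First Case: Balanced Designs

**Corollary 4.** *Let the noise be uniform on $[-1,1]$, and let all leverages be at most $\min(\varepsilon_0,Kd/n)$. Then*
$$V\preceq CK\frac dn(A^TA)^{-1},\qquad \operatorname{tr}(A^TAV)\ge c\,\frac{d^2}{n}.$$
*In particular, every unit-norm tight frame with $n\ge d/\varepsilon_0$ has minimax mean-squared error $\asymp d^3/n^2$.*

### 3.2 Second Case: Two-Way Layouts

**Corollary 5.** *Let $y_{uq}=\alpha_u-\beta_q+\xi_{uq}$ for $u\le U$ and $q\le Q$, with uniform noise on $[-1,1]$. If $U\ge C$ and $Q\ge CU$, then the minimax mean-squared error for $\alpha_1-\alpha_2$ is*
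$$\asymp\frac1{UQ\log(Q/U)}.$$

**Remark 2.** For uniform noise, the equation $\Gamma=I$ defines the $\ell_1$ Lewis weights of $A$ up to a constant (Cohen & Peng, 2015). It would predict $1/(UQ)$ here. The logarithm comes from pairs of observations in one column whose noises lie near opposite ends of the support.

## 4. Conclusions

The average error of a weighted least-squares problem determines the minimax error of regression with symmetric, bounded, log-concave noise, uniformly in the dimension. We have not optimized the constants. Our upper bound does not cover asymmetric noise, and it covers rows of large leverage only after replication.

## A. Proof of Theorem 1(a)

We bound a variance with a vector field, as in Ball, Barthe & Naor (2003). The derivative of our field is controlled in the manner of the logarithmic barrier (Laddha, Lee & Vempala, 2020).

By log-concavity, $F/f$ is nondecreasing and $(1-F)/f$ is nonincreasing. Hence $s$ is bounded, and $-F\le s'\le1-F$ almost everywhere.

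Put $F_j=F(\xi_j)$ and $t_j=\log(F_j/(1-F_j))$. The $t_j$ are independent standard logistic variables, and $d\xi_j/dt_j=s(\xi_j)$. Fix $w\in\mathbb R^d$, and let
$$B=\operatorname{diag}(s(\xi_j))^{-1}A,\qquad u(t)=B(B^TB)^{-1}w.$$
Then $u$ is bounded and $\mathbb E\|u\|^2=w^TGw$. If $P$ is the orthogonal projection onto the range of $B$ and $\mathbf e_j$ is the $j$th coordinate vector, differentiation gives
$$\partial_{t_j}u=-s'(\xi_j)\,u_j\,(I-2P)\mathbf e_j.$$
Since $I-2P$ is orthogonal, $\|\partial_{t_j}u\|=|s'(\xi_j)u_j|$.

Let $L=\sum_j[(2F_j-1)u_j-\partial_{t_j}u_j]$. Integration by parts gives, for smooth Lipschitz $\phi$,
$$\mathbb E[L\,\phi(\xi)]=\mathbb E\langle A(B^TB)^{-1}w,\nabla\phi(\xi)\rangle. \tag{4}$$
It also gives the following identity, which extends from smooth to Lipschitz fields by mollification:
$$\mathbb E L^2=\mathbb E\Big[\sum_{i,j}\partial_{t_i}u_j\,\partial_{t_j}u_i+\sum_j2F_j(1-F_j)u_j^2\Big].$$
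The double sum is at most $\sum_js'(\xi_j)^2u_j^2$, and $\max(F,1-F)^2+2F(1-F)\le1$. Therefore $\mathbb EL^2\le w^TGw$.

By (4), $L$ is orthogonal to all functions of $(I-AA^+)\xi$, and $\mathbb E[L\,w^TA^+\xi]=w^TGw$. Consequently
$$w^TGw=\mathbb E[L\,w^Te]\le(w^TGw)^{1/2}(w^TVw)^{1/2}.\qquad\blacksquare$$

## B. Proof of Theorem 3

Coupling points through $N^{-1}$ and using (3) gives the *scaling property*: multiplying the intensity of a row by $K\ge1$ is stochastically dominated by multiplying its weights $\rho^{-2}$ by $K^2$.

We also use Mecke's formula. An expected sum over distinct Poisson points equals the integral, against their intensities, of the expectation with those points added to the process.

### B.1 Comparison with $G$

Write $H=\sum_ia_ia_i^T/\omega_i^2$. Then $\omega_i\le\min\mathcal P_i=N^{-1}(-\log(1-U_i))$, with $U_i$ uniform on $[0,1]$. Let $\hat s_i=N^{-1}(\min(U_i,1/2))$.

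If $U_i\le1/2$, then (3) gives $\omega_i\le2\hat s_i$. Otherwise $\hat s_i\ge1/2$ and $\omega_i\le1-\log(1-U_i)$, whose conditional second moment is below $9$. Hence $\mathbb E[\omega_i^2\mid\hat s_i]\le36\hat s_i^2$.

The Gauss–Markov theorem gives $w^TH^{-1}w=\min\{\sum_ic_i^2\omega_i^2:A^Tc=w\}$. Choosing the vector $c$ that is optimal for $(\hat s_i)$ yields
$$\bar G\preceq36\,\mathbb E\Big(\sum_ia_ia_i^T/\hat s_i^2\Big)^{-1}.$$
The variable $\hat s_i$ is stochastically at most $\bar s(|\xi_i|)\le2s(\xi_i)$, so $\bar G\preceq144G$.

Since $\hat s_i\le1$, we also have $\bar G\preceq36(A^TA)^{-1}$. If the leverages are at most $\varepsilon\le1/144$, this and (3) give
$$\ell_i\le2r_i\le12\sqrt\varepsilon\le1,\qquad N_i(t)\le\ell_it\quad(t\le1). \tag{5}$$

### B.2 The Upper Bound on $\Gamma+\Pi$

Write $K:M=M-M(K+M)^{-1}M$ for the parallel sum of $K\succeq0$ and $M\succ0$. It is monotone and concave in each argument.

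**Lemma 6.** *Let $P\succ0$ and $K_1,K_2,\ldots\succeq0$ be finitely many independent random matrices, with $\mathbb EP^{-1}$ finite. Let $Q(\tau)=\mathbb E(P+\sum_c\epsilon_cK_c)^{-1}$, where the $\epsilon_c$ are independent Bernoulli$(\tau)$ variables. For $\tau\le1/2$,*
$$\frac d{d\tau}Q^{-1}\succeq\frac29\sum_c\mathbb E[K_c:Q^{-1}].$$

*Proof.* Let $Q_c^0$ and $Q_c^1$ be the conditional means given $\epsilon_c=0$ and $\epsilon_c=1$, and let $\Delta_c=Q_c^0-Q_c^1\succeq0$. Then $-Q'=\sum_c\Delta_c$ and $Q_c^0=Q+\tau\Delta_c$. Also $Q\succeq Q_c^0/2$, so $\tau\Delta_c\preceq Q$.

Write $K_c=LL^T$. For $B\succ0$ and $v=Lg$, the Woodbury identity gives
$$w^T[B^{-1}-(B+K_c)^{-1}]w\ge2v^TB^{-1}w-v^TB^{-1}v-\|g\|^2.$$
Take $B$ to be the sum without block $c$. Take $g=\frac13(I+L^TQL)^{-1}L^TQw$, which is one third of the L-MMSE coefficient and is independent of $B$.

With $\phi=w^TQ(K_c:Q^{-1})Qw$, we have $v^TQw=\phi/3$ and $v^TQv+\|g\|^2=\phi/9$. Taking expectations,
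$$w^T\Delta_cw\ge\tfrac59\mathbb E\phi+\tau\,\mathbb E[2v^T\Delta_cw-v^T\Delta_cv]\ge\tfrac59\mathbb E\phi-\tau w^T\Delta_cw-2\,\mathbb E[v^TQv].$$
Thus $w^T\Delta_cw\ge\frac29\mathbb E\phi$. Sum over $c$ and conjugate by $Q^{-1}$. $\blacksquare$

Apply Lemma 6 with $P=H$. For the blocks $H_c$, split an independent copy of $H$ along any partition of the rows. Then $Q(0)=I$, and scaling gives $Q(1/2)\succeq I/4$. Therefore
$$\sum_c\mathbb E[H_c:I]\preceq27I. \tag{6}$$

A single row has $H_c=Yu_iu_i^T$ with $\mathbb Ee^{-Y}\le e^{-\ell_i/2}$, so $\mathbb E[Y/(1+Y)]\gtrsim\ell_i$. Hence $\Gamma\preceq CI$. Calling $\ell_i$ the *mass* of row $i$, we deduce that for a universal $C_0\ge1$ and every unit vector $v$,
$$\sum_{i:\,\theta(u_i,v)\le1}\ell_i\le4v^T\Gamma v\le C_0. \tag{7}$$

**Lemma 7.** *The rows can be partitioned into clusters of $\theta$-diameter at most $1/4$ with the following property. For every $i$ and $\rho\in(0,1]$, the rows within distance $\rho$ of $u_i$ that lie outside its cluster have total mass at most $32C_0\rho$.*

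*Proof.* This is a covering argument of Cartan type. Call a closed ball of radius $\rho\le1$ centered at a row *heavy* if its mass exceeds $32C_0\rho$. By (7), it has radius below $1/32$. Let the clusters be the connected components generated by the heavy balls. The mass property is then immediate.

Suppose that a chain of heavy balls joins $u_i$ to a row at distance greater than $1/4$. Assign to each ball the interval of the same radius centered at the distance from its center to $u_i$. These intervals cover $[0,1/4]$.

In a minimal subcover, no point lies in three intervals and the radii sum to at least $1/8$. The masses of the corresponding balls thus sum to more than $4C_0$. But these balls lie within distance $1$ of $u_i$ and cover each row at most twice, contradicting (7). $\blacksquare$

Split $\Pi=\Pi_{\rm in}+\Pi_{\rm out}$ into pairs within and across clusters. By (5) and Lemma 7, the sum of $\pi_{ij}$ over $j$ outside the cluster of $i$ is $\lesssim\ell_i$. Since $\delta_{ij}\delta_{ij}^T\preceq2u_iu_i^T+2u_ju_j^T$,
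$$\Pi_{\rm out}\preceq C\,\Gamma. \tag{8}$$

The *depth* of a point $\rho\in\mathcal P_i$ is $t=\rho/r_i$, and the point contributes $u_iu_i^T/t^2$ to $H$. Call the point *active* if $t\le1$.

If a cluster has exactly two active points, in rows $i,j$ and at depths $t,t'$, then
$$H_c:I\succeq\frac{\delta_{ij}\delta_{ij}^T}{t^2+t'^2+\theta_{ij}^2}.$$
Given two such points, there are no others with probability at least $e^{-C_0}$. Integrating over $t,t'$ and applying (6) to the clusters gives $\Pi_{\rm in}\preceq CI$. This proves $\Gamma+\Pi\preceq CI$.

### B.3 A Small-Ball Estimate

Let $X=I+H$, and let $H'$ be an independent copy of $H$. Concavity of the parallel sum and scaling give
$$I/4\preceq\mathbb E(H+H')^{-1}\preceq\mathbb EX^{-1}\preceq I/2. \tag{9}$$

**Lemma 8.** *For every subspace $E$ of dimension at most two and every $\eta>0$,*
$$\mathbb P\big(v^TX^{-1}v\le\eta^2\text{ for some unit }v\in E\big)\le C\eta.$$

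*Proof.* Let $X_K$ be a sum of $K$ independent copies of $X$. Scaling gives $\mathbb EX_{JK}^{-1}\succeq J^{-2}\mathbb EX_K^{-1}$. Fix $K$, temporarily use coordinates with $\mathbb EX_K^{-1}=I$, and write $|v|_*^2=v^TX_K^{-1}v$.

For a fixed unit vector $v$, let $q=\mathbb P(|v|_*\le c_1)$. Summing $J+1$ copies of $X_K$ gives
$$(J+1)^{-2}\le c_1^2+(1-q)^J,$$
where we use the last copy if the event fails for the first $J$. Taking $J$ large and then $c_1$ small shows that $q\le1/8$ for a universal $c_1$.

Suppose that, with probability greater than $1/2$, some unit vector $v_*\in E$ has $|v_*|_*\le c_2$, where $c_2\le c_1/2$. The trace of $X_K^{-1}$ on $E$ exceeds $16$ with probability at most $1/8$. If it does not, and $\theta(v_*,v)\le c_1/8$ for a fixed unit $v\in E$, then $|v|_*\le c_1$. So with probability at least $1/4$, such a $v_*$ exists and $\theta(v_*,v)>c_1/8$.

Among $2J$ copies we therefore find two such vectors at distance greater than $c_1/8$, except with probability $2(3/4)^J$. Every unit vector in $E$ is a combination of these two with coefficients $O(1/c_1)$. Using one more copy on the exceptional event gives
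$$(2J+1)^{-2}\le C(c_2/c_1)^2+2(3/4)^J.$$
This is false for suitable universal $J$ and $c_2$.

Return to the original coordinates. By (9) and scaling, with probability at least $1/2$ all unit $v\in E$ satisfy $v^TX_K^{-1}v>c_2^2/(4K^2)$. On this event, each of the $K$ summands satisfies the same inequality. The failure probability $q'$ of one summand thus obeys $(1-q')^K\ge1/2$, so $q'\le1/K$. Take $K=\lfloor c_2/(2\eta)\rfloor$; the lemma is trivial if this is zero. $\blacksquare$

### B.4 Removing One or Two Points

For the rest of Appendix B, delete all points with $N(\rho)\le\epsilon$, where $\epsilon>0$ will tend to zero. The cumulative intensity $(N-\epsilon)_+$ still has the scaling property, and Lemma 8 still holds by monotonicity. The quantities $N_i,\ell_i,\Gamma,\Pi$ keep their original meanings.

For a unit vector $u$, obtain $X_{u,\eta}$ from $X$ by deleting the points of depth at most $4\eta$ in rows at distance less than $\sqrt\eta$ from $u$. Let $B\ge1$ be the smallest number such that
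$$\mathbb P(u^TX_{u,\eta}^{-1}u\le\eta^2)\le B\eta^{9/8}\quad\text{for all unit }u\text{ and }\eta\le1/4. \tag{10}$$
It is finite because the left side is at most $\eta^2\,\mathbb E\operatorname{tr}X$. We will show that $B\le C$.

Fix a unit vector $v$, a number $m\ge1$, and $\kappa\in[0,1]$. Obtain $X^\circ=I+H^\circ$ by deleting the active points in rows at distance less than $\kappa$ from $v$. Let $z$ attain
$$M=\min_z\big\{z^TX^\circ z+m(1-v^Tz)^2\big\}=\frac1{v^T(X^\circ)^{-1}v+1/m}.$$
The first-order condition gives
$$M=v^Tz+v^TH^\circ z,\qquad v^Tz=1-M/m\in[0,1]. \tag{11}$$

**Lemma 9.** *With $\bar\kappa=\max(\kappa,m^{-1/2})$,*
$$\big(\mathbb E\,v^TH^\circ z\big)^2\lesssim\mathbb EM\cdot\Big(\frac{\log(2Bm)}{\bar\kappa}\,v^T\Gamma v+v^T\Pi v\Big).$$

*Proof.* The inactive part of $H^\circ$ has mean at most $\Gamma$. By Cauchy–Schwarz, it contributes at most $(\mathbb EM\cdot v^T\Gamma v)^{1/2}$ in absolute value.

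An active point $p$, with direction $u_p$ and depth $t_p$, contributes $c_pu_p^Tv$, where $c_p=u_p^Tz/t_p^2$. Let $Y=X^\circ+mvv^T$, and let subscripts $-p$ and $-pq$ denote deletion of points. Put $\sigma_p^2=u_p^TY_{-p}^{-1}u_p\le1$. Since $Y_{-p}(z_{-p}-z)=c_pu_p$,
$$\iota_p:=M-M_{-p}=c_p^2(t_p^2+\sigma_p^2).$$

Multiply the intensity of the remaining active points by $K>1$. By scaling, $\mathbb EM$ grows by a factor of at most $K^2$. Differentiating at $K=1$ and using Mecke's formula gives
$$\mathbb E\sum_p\iota_p\le2\,\mathbb EM. \tag{12}$$

Call two active points with $t_q<t_p=t$ *linked* if:

1. $\theta(u_p,u_q)\le t^{1/4}$;
2. $\sigma_{pq}:=(u_q^TY_{-pq}^{-1}u_q)^{1/2}\ge t^{1/8}$;
3. no third point of depth at most $t$ has direction within distance $1$ of $u_p$ or $u_q$.

A point belongs to at most one link. Indeed, if two links shared a point, one with the largest $t$ would violate condition 3.

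*Linked points.* Orient the two directions so that $\delta=u_p-u_q$ has length $\theta(u_p,u_q)$. Let $\iota_{pq}=M-M_{-pq}$, and write
$$g=c_pu_p+c_qu_q=c_p\delta+(c_p+c_q)u_q.$$
As above, $\iota_{pq}\ge g^TY_{-pq}^{-1}g$ and $\iota_{pq}\ge c_p^2t^2$. Since $Y_{-pq}\succeq I$,
$$|c_p+c_q|\,\sigma_{pq}\le\sqrt{\iota_{pq}}+|c_p|\,\|\delta\|.$$
Conditions 1 and 2 now give
$$|g^Tv|\le\sqrt{\iota_{pq}}\,\big(t^{-1}|\delta^Tv|+2t^{-7/8}|u_q^Tv|\big). \tag{13}$$

Write $\iota_{pq}=\iota_p+(M_{-p}-M_{-pq})$. Disjointness of the links controls the sum of the first terms. Mecke's formula in $p$, together with (7), controls the sum of the second terms. Hence
$$\mathbb E\sum_{\rm links}\iota_{pq}\le(1+C_0)\,\mathbb E\sum_p\iota_p\lesssim\mathbb EM.$$

Next, sum the squared bracket in (13) over all pairs satisfying condition 1, rounding $t$ up to a dyadic $\rho$. Its first term involves the scales $\rho\in[\theta_{ij}^4,1]$. There are at most four times as many of these as in $[\theta_{ij},1]$, and $N_i(\rho)N_j(\rho)/\rho^2$ is nondecreasing. The expected sum of the first terms is therefore $\lesssim v^T\Pi v$.

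By (5) and (7), the second terms contribute $\lesssim v^T\Gamma v\sum_{\rho\le1}\rho^{1/4}\lesssim v^T\Gamma v$. Cauchy–Schwarz gives the required bound for linked points.

*Unlinked points.* For dyadic $\eta\le1$, let $n_i(\eta)$ be the expected number of unlinked points $p$ in row $i$ with $t_p,\sigma_p\le\eta$. By (12) and Cauchy–Schwarz, it suffices to prove
$$\sum_\eta\eta^{-2}n_i(\eta)\lesssim\ell_i\,\bar\kappa^{-1}\log(2Bm). \tag{14}$$

For a row with $\theta(u_i,v)\ge\kappa$, the quantity
$$u_i^T(X+mvv^T)^{-1}u_i=\min_\lambda\big\{(u_i-\lambda v)^TX^{-1}(u_i-\lambda v)+\lambda^2/m\big\}$$
is at least $\kappa^2/2$ times the least eigenvalue of $X^{-1}$ compressed to $\operatorname{span}(u_i,v)$. It is also at least $u_i^TX^{-1}u_i/(2m)$. Mecke's formula and Lemma 8 therefore give
$$n_i(\eta)\lesssim\ell_i\eta^2/\bar\kappa. \tag{15}$$

We claim also that
$$n_i(\eta)\lesssim Bm^2\ell_i\eta^{17/8}. \tag{16}$$
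Put $\zeta=\sqrt{2m}\,\eta$. If $\zeta>1/4$, the claim follows from $n_i(\eta)\le\ell_i\eta$.

Otherwise, call another remaining point $q$ a *partner* of $p$ if $t_q\le4\zeta$ and $\theta(u_p,u_q)<\sqrt\zeta$. If $\sigma_p\le\eta$ and $p$ has no partner, then the event in (10) occurs at $(u_i,\zeta)$ for the process without $p$. Such points contribute at most $\ell_i\eta\cdot B\zeta^{9/8}$.

The expected number of partners is at most $4C_0\zeta$. If $p$ is unlinked and has a partner, the pair violates one of the three conditions.

- Violating condition 1 requires $t_p<\zeta^2$. This contributes $\lesssim\ell_i\zeta^3$.
- Given the pair, condition 2 fails with probability $\lesssim\sqrt m\,\zeta^{1/8}$, by Lemma 8. This contributes $\lesssim\ell_i\eta\sqrt m\,\zeta^{9/8}$.
- Given the pair, condition 3 fails with probability at most $8C_0\zeta$. This contributes $\lesssim\ell_i\eta\zeta^2$.

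These bounds prove (16). Using (15) for $\eta\ge(Bm^2)^{-8}$ and (16) for smaller $\eta$ proves (14). $\blacksquare$

### B.5 The Lower Bound on $\Gamma+\Pi$

We first bound $B$. Take $v=u$, $\kappa=\sqrt\eta$ and $m=\eta^{-2}$. By (11), Lemma 9 and $\Gamma+\Pi\preceq CI$,
$$\mathbb EM\lesssim\eta^{-1/2}\log(2B/\eta).$$

The matrix $X_{u,\eta}$ is obtained from $X^\circ$ by restoring the deleted points with depths in $(4\eta,1]$. Let $W$ be the sum of $t^{-2}$ over these points. It is independent of $M$, and $\mathbb EW\lesssim1/\eta$.

Each restored point satisfies $(u_p^Tz)^2\le2+2\eta M$, because $\|z\|^2\le M$. On the event in (10), the minimum for the restored process is at least $m/2$. Hence, on this event,
$$M+2\eta MW+2W\ge m/2.$$

By Markov's inequality, each of the first two terms reaches $m/8$ with probability $\lesssim\eta^{3/2}\log(2B/\eta)$. Every summand of $W$ is at most $m/16$, so $W\ge m/8$ implies $W^2-\sum t^{-4}\ge m^2/128$. The left side has mean $(\mathbb EW)^2$, so this event has probability $\lesssim\eta^2$.

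The probability in (10) is thus $\lesssim\eta^{3/2}\log(2B/\eta)$. It follows that $B\le C\log(2B)$. Since $B$ is finite, $B\le C$, uniformly in $\epsilon$.

Finally, take $m=1$ and $\kappa=0$. Then $M\le1$, and (11) gives $v^TH^\circ z=2M-1$. By (9) and Jensen's inequality, $\lim_{\epsilon\to0}\mathbb EM\ge2/3$. Lemma 9 therefore gives $v^T(\Gamma+\Pi)v\ge c$ for every unit $v$. $\blacksquare$

## C. Proof of Theorem 1(b)

We keep the coordinates with $\bar G=I$. By Theorem 3, it suffices to prove $V\preceq C_DI$.

### C.1 Splitting the Observations

We use the higher-rank form (Cohen, 2016; Brändén, 2018) of the theorem of Marcus, Spielman & Srivastava (2015):

> If $E_i\succeq0$, $\sum_iE_i\preceq I$ and $\operatorname{tr}E_i\le\varepsilon$, then for every $J$ the indices can be partitioned into $J$ sets, each with $\|\sum E_i\|\le(J^{-1/2}+\sqrt\varepsilon)^2$.

Put row $i$ in *class* $k\ge0$ if $4^{-k-1}<\ell_i\le4^{-k}$. Let $\Gamma_k$ be the part of $\Gamma$ from class $k$, and let $\Pi_i=\sum_j\pi_{ij}\delta_{ij}\delta_{ij}^T$. By (5) and (7), $\operatorname{tr}\Pi_i\lesssim\ell_i$. Also $\sum_i\Pi_i=2\Pi\preceq C_1I$.

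Let $E_i$ be the direct sum of the three matrices
$$(A^TA)^{-1/2}a_ia_i^T(A^TA)^{-1/2},\qquad \Pi_i/C_1,\qquad \ell_i(\Gamma_k+2^{-k}I)^{-1/2}u_iu_i^T(\Gamma_k+2^{-k}I)^{-1/2},$$
where the last is placed in a separate block for each class $k$. Then $\sum_iE_i\preceq I$ and $\operatorname{tr}E_i\lesssim\varepsilon_0^{1/4}$.

Choose a large universal $J$. Then choose $\varepsilon_0\le1/144$ so small that every part has norm at most $1/J+1/(2J^2)$. Let $S_1,S_2$ be two of the parts, and let $S_3$ be the union of the rest. Subtracting the upper bounds for the other parts gives
$$\sum_{i\in S_1}a_ia_i^T\succeq\frac{A^TA}{2J},\qquad\Gamma_k(S_2)\succeq\frac{\Gamma_k}{2J}-2^{-k}I. \tag{17}$$
Here an argument $S$ restricts a sum to rows in $S$.

The pairs meeting $S_1\cup S_2$ contribute at most $(4C_1/J)I$ to $\Pi$. For large $J$, Theorem 3 and (8) therefore give
$$I\preceq C\big(\Gamma+\Pi_{\rm in}(S_3)\big). \tag{18}$$

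### C.2 Smoothing

Add independent $\mathcal N(0,D^2)$ noise to the observations in $S_1$. The support of $f$ has length $D$, so the conditional variance of $\xi_i$ given the smoothed noise is at most $D^2/4$. The negative log-density of the smoothed noise therefore has second derivative at least $3/(4D^2)$. By (17), these rows contribute a negative log-likelihood with Hessian at least $P:=cD^{-2}A^TA$.

A *unit* is either one row of $S_2$ or the intersection of a cluster with $S_3$. For each unit $c$, independently draw $Z_c\sim\mathcal N(0,I_d)$ and a scale $R_c$ with $\mathbb P(R_c=2^k)\asymp(k+1)^{-2}$ for $k\ge0$. Add $R_ca_i^TZ_c$ to every observation in the unit. Keep $R_c$ and discard $Z_c$.

The likelihood of a unit is now the convolution, in $x$, of a log-concave function with a Gaussian. Let $K_c$ be the Hessian of its negative logarithm at the true parameter. Then
$$0\preceq K_c=R_c^{-2}\big(I-\operatorname{Cov}(Z_c\mid R_c,\text{ smoothed noise})\big)\preceq R_c^{-2}I.$$
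Define
$$\mathcal I_c(R)=\mathbb E[K_c\mid R_c=R]=R^{-2}\operatorname{Cov}\big(\mathbb E[Z_c\mid\text{smoothed noise at scale }R]\big). \tag{19}$$

The inequality of Brascamp & Lieb (1976) states that a density $e^{-\Psi}$ with $\nabla^2\Psi\succ0$ has covariance at most $\mathbb E(\nabla^2\Psi)^{-1}$. Apply it to the posterior given the smoothed data. By the facts in Section 2.1,
$$V\preceq\mathbb E\Big(P+\sum_cK_c\Big)^{-1}. \tag{20}$$

### C.3 The Information in a Unit

We bound (19) from below using (2). Call $\rho>0$ *good* if $\varphi(4\rho)\le8\varphi(\rho)$. For good $\rho\le1$ and $b=b(\rho)$, we claim that
$$\mathbb P(b<\xi\le b+\rho)\gtrsim N(\rho),\qquad\mathbb Ee^{\lambda(\xi-b)/\rho}\lesssim N(\rho)\quad(\tfrac13\le\lambda\le\tfrac23). \tag{21}$$

Beyond $b$, the hazard rate is at least $1/\rho$, so $\mathbb P(\xi>b+t)\le\frac12N(\rho)e^{-t/\rho}$, with equality at $t=0$. This proves the first bound and controls the right tail in the second.

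On $(0,b(4\rho))$ we have $-f'/f\le1/\bar s\le1/(4\rho)$. Hence $f(t)\le\varphi(4\rho)e^{(b-t)/(4\rho)}$ for all $t\le b$. Integrating and using goodness controls the left tail, which proves (21).

Let $\chi(t)=1/(1+e^{-t})$. We will use $\chi(t)\le\min(1,e^{t/3})$.

**Lemma 10.** *Let $R=2^k$ with $k\ge0$. Then*
$$\Gamma(S_2)\preceq CR\Big(A^TA+\sum_c\mathcal I_c(R)\Big),\qquad\Pi_{\rm in}(S_3)\preceq C\sum_c\mathcal I_c(R)+C(k+1)\Gamma.$$

*Proof. Single rows.* If $Rr_i>1$, then $\ell_iu_iu_i^T\preceq2Ra_ia_i^T$ by (5). Otherwise put $h=Rr_i$, and define
$$T=\sum_\rho\frac1\rho\,\chi\Big(\frac{\xi_i+Ra_i^TZ-b(\rho)}\rho\Big),\qquad\Lambda=\sum_\rho\frac{N(\rho)}{\rho^2},$$
with both sums over good dyadic $\rho\in[h,1]$.

By (21), the derivative of $T$ in $\xi_i$ has mean $\gtrsim\Lambda$. Bounding each product of two $\chi$'s by the factor with the smaller scale gives $\mathbb ET^2\lesssim\Lambda$. Gaussian integration by parts and (2) now give $\mathcal I_i(R)\succeq c\Lambda a_ia_i^T$.

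In the sum of $N(\rho)/\rho^2$ over all dyadic $\rho\ge h$, a term that is not good is at most half the term at $4\rho$. The terms with $\rho>1$ sum to the term at $\rho=1$, which is good. Thus $\Lambda$ is at least a quarter of the full sum. By (3),
$$\Lambda\gtrsim\int_h^\infty\frac{N(\rho)}{\rho^3}\,d\rho\ge\frac1R\int_{r_i}^\infty\frac{N(\rho)}{\rho^3}\,d\rho=\frac{\ell_i}{2Rr_i^2}.$$
This proves the first inequality.

*Clusters.* Since $f$ is symmetric, we may change the signs of rows so that $\delta_{ij}=u_i-u_j$ within a cluster. For $\theta_{ij}>0$, consider the dyadic scales $\rho\in[R\theta_{ij},1]$ for which both $r_i\rho$ and $r_j\rho$ are good. Let $\pi^*_{ij}$ be the part of $\pi_{ij}$ from these scales.

Every term of $\pi_{ij}$ is at most $\ell_i\ell_j$, and at most $k$ terms have $\rho<R\theta_{ij}$. A term that fails goodness is at most one eighth of the term at $4\rho$. Treating the two largest scales separately, we obtain
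$$\pi_{ij}\le2\pi^*_{ij}+C(k+1)\ell_i\ell_j. \tag{22}$$

Put $b_i(\rho)=b(r_i\rho)/r_i$. Summing over the retained scales, define
$$g_{ij}=\sum_\rho\frac1\rho\,\chi\Big(\frac{\xi_i/r_i-\xi_j/r_j+R\delta_{ij}^TZ-b_i(\rho)-b_j(\rho)}\rho\Big).$$
This is a function of the smoothed noise. As before, its derivative in $\xi_i/r_i$ has mean $\gtrsim\pi_{ij}^*$, and $\mathbb Eg_{ij}^2\lesssim\pi^*_{ij}$.

For two different pairs, at scales $\rho$ and $\rho'$, bound both factors $\chi(t)$ by $e^{t/3}$. The Gaussian part has bounded mean because each scale is at least $R$ times the corresponding distance. By (21), the remaining part has mean $\lesssim\ell_i\ell_j\ell_{i'}\ell_{j'}(\rho\rho')^2$ if the pairs are disjoint. If they share an index, Cauchy–Schwarz in that coordinate gives the product of the three masses times $C(\rho\rho')^{3/2}$.

Dividing by $\rho\rho'$ and summing shows that $\mathbb E[g_{ij}g_{i'j'}]$ is at most a constant times the product of the masses of the distinct indices.

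Fix $w$. Summing over pairs $i<j$ in the unit, set
$$T=\sum(\delta_{ij}^Tw)g_{ij},\qquad\Lambda=\sum\pi^*_{ij}(\delta_{ij}^Tw)^2,\qquad\Lambda_0=\sum\ell_i\ell_j(\delta_{ij}^Tw)^2.$$
The unit has mass at most $C_0$, so $\mathbb ET^2\lesssim\Lambda+\Lambda_0$. Gaussian integration by parts gives $\mathbb E[(w^TZ)T]\gtrsim R\Lambda$. By (2),
$$C\,w^T\mathcal I_c(R)w\ge\frac{\Lambda^2}{\Lambda+\Lambda_0}\ge\Lambda-\Lambda_0.$$
The sum of $\Lambda_0$ over all clusters is $\lesssim w^T\Gamma w$. Together with (22), this proves the second inequality. $\blacksquare$

### C.4 Combining the Units

Let $R=2^k$ and $\mathcal I=\sum_c\mathcal I_c(R)$. By (18) and Lemma 10,
$$I\preceq C(k+1)\Gamma+C\mathcal I.$$

Fix an integer $k_0\ge0$. In the classes below $k_0$, (5) gives $\ell_iu_iu_i^T\preceq4^{k_0+1}a_ia_i^T$. For the remaining classes, use (17). Hence
$$\Gamma\preceq4^{k_0+1}A^TA+2J\,\Gamma(S_2)+4J\,2^{-k_0}I.$$
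Choose $2^{k_0}\asymp k+1$, large enough to absorb the last term. Lemma 10 then gives
$$A^TA+\mathcal I\succeq c(k+1)^{-3}2^{-k}I.$$

For $\mu=4^{-k}$, we have $K_c:\mu I\succeq K_c/2$ on the event $R_c=2^k$. This event has probability $\asymp(k+1)^{-2}$. Consequently
$$P+\sum_c\mathbb E[K_c:\mu I]\succeq c_D\,\mu^{3/4}I. \tag{23}$$
By monotonicity, (23) holds for all $\mu\in(0,1]$ after adjusting $c_D\le1$.

Apply Lemma 6 to $P$ and the independent matrices $K_c$. For $j\ge1$, let $\mu_j=\min\{1,\lambda_{\min}(Q(2^{-j})^{-1})\}$. Integrating over $[2^{-j-1},2^{-j}]$, and using $Q^{-1}\succeq P$ and (23), gives
$$\mu_j\ge\tfrac19c_D\,2^{-j}\mu_{j+1}^{3/4}.$$
All $\mu_j$ are at least $\min\{1,\lambda_{\min}(P)\}>0$. Iterating indefinitely therefore yields
$$\log\mu_1\ge\sum_{j\ge1}(3/4)^{j-1}\log\big(c_D2^{-j}/9\big),$$
a finite bound that depends only on $D$. By (20), $V\preceq Q(1)\preceq Q(1/2)\preceq C_DI$. $\blacksquare$

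## D. Proofs of Corollaries 4 and 5

For uniform noise on $[-1,1]$, we have $N(\rho)=\rho$ and $\ell_i=2r_i$. Since $\operatorname{tr}\Pi\lesssim\operatorname{tr}\Gamma$, Theorem 3 gives $\sum_ir_i\asymp d$. In arbitrary coordinates, $r_i^2=a_i^T\bar Ga_i$ and
$$\bar G^{-1}\asymp\sum_i\frac{a_ia_i^T}{r_i}+\sum_{i<j}\pi_{ij}\Big(\frac{a_i}{r_i}\pm\frac{a_j}{r_j}\Big)\Big(\frac{a_i}{r_i}\pm\frac{a_j}{r_j}\Big)^T, \tag{24}$$
with the signs used in $\delta_{ij}$.

*Corollary 4.* Let $\lambda$ be the least number with $\bar G\preceq\lambda(A^TA)^{-1}$. Then $r_i^2\le\lambda Kd/n$, and (24) gives $\lambda\lesssim\max_ir_i$. Hence $\lambda\lesssim Kd/n$. Also $\operatorname{tr}(A^TA\bar G)=\sum_ir_i^2\gtrsim d^2/n$. For a unit-norm tight frame, $A^TA=(n/d)I$ and $K=1$. $\blacksquare$

*Corollary 5.* Parametrize by the table of means, so that $A^TA=I$, $n=UQ$ and $d=U+Q-1$. All leverages equal $d/n\le2/U$.

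By permutation symmetry, $\bar G$ acts as scalars $\lambda_0,\lambda_1,\lambda_2$ on constants, centered row effects and centered column effects. All $r_i$ have a common value $r\asymp1/U$. By (24), each $\lambda_j\lesssim1/U$. Moreover,
$$r^2=\frac{\lambda_0+(U-1)\lambda_1+(Q-1)\lambda_2}{UQ},$$
so $\lambda_2\asymp1/U$ when $Q/U$ is large enough.

Observations in different columns therefore have $\theta_{ij}^2\ge\lambda_2/(Ur^2)\gtrsim1$. By (7), their contribution to $\Pi$ is at most $C\Gamma$.

Observations in the same column have a common distance $\theta$, with $\theta^2=2\lambda_1/(Qr^2)\lesssim U/Q$. Their weight is $\pi_{ij}\asymp r^2\log(1/\theta)$. Over these pairs, $\sum(a_i-a_j)(a_i-a_j)^T$ is $U$ times the projection onto centered row effects.

With $\nu=1/(U\lambda_1)\gtrsim1$, equation (24) thus reads $\nu\asymp\log(\nu Q/U)$. Hence $\nu\asymp\log(Q/U)$. The minimax error for $\alpha_1-\alpha_2$ is comparable to $2\lambda_1/Q$, as claimed. $\blacksquare$
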